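\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Trimmed Kernel Estimator Is Exactly Minimax in Finite Samples under Adversarial Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article considers the estimation of a regression function at a point when $m$ of the $n$ observations may have been replaced by an adversary who has seen the data. For Huber's confidence limit criterion, the minimax risk and a minimax estimator are found exactly, for every $n$ and every $m<n/2$. The result covers Lipschitz classes on arbitrary metric spaces, every design distribution, and every positive symmetric log-concave error density. The estimator is a trimmed version of the Nadaraya--Watson estimator in which the observations are ordered by their kernel weighted residuals. The proof rests on a Neyman--Pearson lemma for adversarially replaced observations. For normal errors and constant weights, which includes the location model, the estimator is obtained in closed form as a trimmed mean with end corrections and data-driven trimming proportions. A simpler Winsorized kernel estimator is shown to be exactly minimax under independent contamination, and asymptotically minimax, with an explicit constant, under replacement.
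\end{abstract}

\section{Introduction}

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent observations from the model
\begin{equation}\label{model}
Y_i=g(X_i)+e_i ,
\end{equation}
and suppose that $g(x_0)$ is to be estimated. Before the statistician receives the sample, up to $m$ of the pairs are replaced by arbitrary ones. The choice of the pairs and of their new values may depend on the whole sample. This is the scheme that underlies the finite sample breakdown point of Donoho and Huber (1983).

The estimator of Nadaraya (1965) and Watson (1964) does not survive one such replacement. Dhar, Jha and Rakhshit (2019) proposed to trim it, with the aim of combining efficiency and robustness as the trimmed mean does in the location model. They discard the observations with extreme covariates, and they leave the choice of the trimming proportion open. Their proposal raises the question studied here: which observations should be trimmed, how many, and can any other procedure do better than trimming?

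Robust kernel smoothers have a long history; see, e.g., H\"ardle (1984). The recent minimax theory concerns rates of convergence. Du et al.\ (2018) treat Huber's contamination model. Adversarial corruption is treated by Zhao and Wan (2023), who obtain the rates for Lipschitz functions up to logarithms, and by Moradi et al.\ (2025) and Li and Neykov (2026). The optimality of the trimmed mean in Lugosi and Mendelson (2021) likewise holds up to constant factors.

Exact finite sample results are much scarcer. Huber (1965, 1968) found the minimax test of two hypotheses and the minimax confidence limits for location, and Rieder (1989) extended the latter to a single regression slope. These results are parametric, and the contamination in them acts independently on the observations. Donoho (1994) treats convex classes of functions in Gaussian noise, without outliers. When the adversary sees the data, the minimax testing error has abstract descriptions by capacities (Huber and Strassen, 1973) and by optimal transport (Bhagoji et al., 2019). For attacks on the coordinates of a Gaussian vector, Delgosha et al.\ (2022) proved an asymptotic optimality property of a trimmed linear classifier. As far as we know, no exactly minimax estimator has been identified for the replacement scheme, even for a normal mean.

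This article makes three contributions. The first is a Neyman--Pearson lemma for replaced observations (Theorem \ref{NP}), which reduces the adversarial problem to a comparison of two censored samples. The second is the exact minimax risk for $g(x_0)$, with a trimmed kernel estimator that attains it (Theorem \ref{main}). The third is the closed form of that estimator for normal errors and constant weights (Theorem \ref{closed}). In particular, this solves the problem of Huber (1968) for a normal mean in the replacement scheme, at all the usual confidence levels.

Section 2 defines the estimator through a minimization problem. Section 3 states its minimax property and studies a Winsorized version. Section 4 discusses breakdown, Section 5 gives the closed form, and Section 6 has some concluding remarks. The proofs are in the Appendix, apart from a short one in Section 4.

\section{Proposed Estimator}

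Let $\varrho$ be a pseudo-metric on the covariate space, and let $\mathcal G$ be the class of measurable functions with $|g(x)-g(x')|\le\varrho(x,x')$ for all $x,x'$. For instance, $\varrho(x,x')=L|x-x'|^\beta$ with $0<\beta\le1$ gives a H\"older class on $\mathbb R^d$. Let $p$ be the error density, and fix a desired accuracy $a>0$. Define
\begin{equation}\label{score}
w(x)=\{a-\varrho(x,x_0)\}_+,\qquad V(x,y)=\log\frac{p(y-w(x))}{p(y+w(x))},\qquad V_i(t)=V(X_i,Y_i-t).
\end{equation}
The function $w$ is the kernel. For standard normal errors, $V_i(t)=2w(X_i)(Y_i-t)$ is a kernel weighted residual, and the root of $\sum_iV_i(t)=0$ is the Nadaraya--Watson estimator.

Let $P_0$ and $P_1$ be the laws of $(X,Y)$ when $g=-w$ and $g=w$, so that $V=\log(dP_1/dP_0)$. Since $V$ may have atoms, we break ties at random. Let $H$ be the distribution function of $V$ under $(P_0+P_1)/2$, let $\xi$ be an independent uniform variable on $[0,1]$, and put
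\begin{equation}\label{U}
U=H(V-)+\xi\{H(V)-H(V-)\}.
\end{equation}
Write $R_j$ for the law of $U$ under $P_j$. Put $k=2m$ and $N=n-k$, and let
\begin{align*}
Q_0&=\text{the law of the $N$ largest order statistics of $n$ draws from $R_0$},\\
Q_1&=\text{the law of the $N$ smallest order statistics of $n$ draws from $R_1$}.
\end{align*}
Both are laws on the ordered vectors $u=(u_1\le\cdots\le u_N)$. A Borel set $B$ of such vectors is an \emph{upper set} if $u\in B$ and $u'\ge u$ coordinatewise imply $u'\in B$. Consider the minimization problem
\begin{equation}\label{gamma}
\gamma_{n,m}(a)=\frac12\min_{B\text{ upper}}\{Q_0(B)+Q_1(B^c)\}.
\end{equation}
The minimum is attained (Fact A in the Appendix). In the language of Brunk (1965), a minimizer is the set on which the isotonic regression, under $Q_0$, of the censored likelihood ratio
\begin{equation}\label{LR}
\frac{dQ_1}{dQ_0}(u)=\left\{\frac{R_1((u_N,1])}{R_0([0,u_1))}\right\}^{k}\prod_{i=1}^N\frac{dR_1}{dR_0}(u_i)
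\end{equation}
exceeds one.

For symmetric $p$, the reflection $u\mapsto u^\dagger=(1-u_N,\ldots,1-u_1)$ exchanges $Q_0$ and $Q_1$. Hence, if $B$ is a minimizer, so is $B^\dagger=\{u:u^\dagger\notin B\}$. Let $B^*$ be $B$ or $B^\dagger$ according to a fair coin. Form $U_i(t)$ from $V_i(t)$ by \eqref{U}, using independent $\xi_1,\ldots,\xi_n$, and let $U_{(i)}(t)$ be their order statistics. The proposed estimator is
\begin{equation}\label{est}
\hat g_{n,m}(x_0)=\sup\big\{t:\ \big(U_{(m+1)}(t),\ldots,U_{(n-m)}(t)\big)\in B^*\big\}.
\end{equation}
Thus the $m$ smallest and the $m$ largest scores are discarded outright. Section 5 shows that $B^*$ may call for further trimming.

\section{Minimax Property of $\hat g_{n,m}(x_0)$}

Let $d_H(z,z')$ be the number of positions at which two samples differ, and write $Z=(Z_1,\ldots,Z_n)$. Estimators may be randomized and take values in $[-\infty,\infty]$. Following Huber (1968), we measure an estimator $T$ by the larger of its probabilities of overshooting and undershooting by more than $a$:
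\[
\mathcal R_m(T,a)=\sup_{g\in\mathcal G}\ \max_{\pm}\ E_g\sup_{z:\,d_H(z,Z)\le m}\Pr\big[\pm\{T(z)-g(x_0)\}>a\big].
\]
The inner probability refers only to the randomization of $T$.

\bigskip
\noindent{\bf Assumptions:}
\begin{itemize}
\item[(A1)] The covariates take values in a standard Borel space, and $\varrho(\cdot,x_0)$ is measurable.
\item[(A2)] The covariates are i.i.d.\ with an arbitrary known distribution.
\item[(A3)] The errors are i.i.d.\ and independent of the covariates. Their density $p$ is known, positive, symmetric and log-concave.
\end{itemize}

\begin{theorem}\label{main}
Under (A1)--(A3), for every $n$, every $0\le m<n/2$ and every $a>0$,
\[
\inf_T\mathcal R_m(T,a)=\mathcal R_m\big(\hat g_{n,m}(x_0),a\big)=\gamma_{n,m}(a),
\]
where the infimum is over all estimators.
\end{theorem}

In particular, the interval $\hat g_{n,m}(x_0)\pm a$ covers $g(x_0)$ with probability at least $1-2\gamma_{n,m}(a)$, whatever the adversary does. No interval of that length has both of its worst case one-sided error probabilities below $\gamma_{n,m}(a)$.

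Theorem \ref{main} follows from a general result on testing. In it, $(P_0,P_1)$ is any pair of mutually absolutely continuous laws on a standard Borel space. The objects $U$, $R_j$ and $Q_j$ are built from $V=\log(dP_1/dP_0)$ as in Section 2.

\begin{theorem}[Neyman--Pearson lemma with replaced observations]\label{NP}
Let $m_0,m_1\ge0$ be integers with $k=m_0+m_1<n$, and let $\lambda>0$. Then
\[
\inf_\phi\Big[\lambda E_0\sup_{d_H(z,Z)\le m_0}\phi(z)+E_1\sup_{d_H(z,Z)\le m_1}\{1-\phi(z)\}\Big]
=\min_{B\text{ \rm upper}}\{\lambda Q_0(B)+Q_1(B^c)\},
\]
where $\phi$ runs over all randomized tests and $Z\sim P_j^n$ under $E_j$. If $B$ attains the minimum, the test that rejects $P_0$ when $(U_{(m_1+1)},\ldots,U_{(n-m_0)})\in B$ attains the infimum.
\end{theorem}

The adversary has disappeared from the right side. The theorem also shows that nothing is lost by ordering the observations by their likelihood ratios and trimming both ends.

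\subsection{A Winsorized version and its asymptotic efficiency}

Write $[v]_c=\max\{-c,\min(v,c)\}$. Let $\tilde g_c(x_0)$ be
\[
\sup\Big\{t:\sum_i[V_i(t)]_c>0\Big\}\qquad\text{or}\qquad\sup\Big\{t:\sum_i[V_i(t)]_c\ge0\Big\},
\]
according to a fair coin. For normal errors it is the product of the kernel and the residual that is clipped, just as Rieder (1989) clips the product of the regressor and the residual. Let
\[
\Delta=\Delta(a)=\Pr\{|e|\le w(X)\},
\]
which is the total variation distance between $P_0$ and $P_1$. The next result carries Huber's theorem for independent contamination over to model \eqref{model}.

\begin{theorem}\label{TV}
Assume (A1)--(A3) and $0<2\varepsilon<\Delta$. Suppose that the observations are independent, and that the law of each is within total variation distance $\varepsilon$ of its law in \eqref{model}. Let $c>0$ solve
\begin{equation}\label{ceq}
E_0\{\exp(V)-\exp(c)\}_+=\varepsilon\{1+\exp(c)\}.
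\end{equation}
Then $\tilde g_c(x_0)$ minimizes, among all estimators, the supremum of $\max_\pm\Pr[\pm\{T-g(x_0)\}>a]$ over all such laws and all $g\in\mathcal G$.
\end{theorem}

The same estimator attains the limiting minimax risk under replacement. Noise and outliers are of equal importance when $m$ is of order $n^{\beta/(2\beta+d)}$.

\begin{theorem}\label{asy}
Let the errors be standard normal. Let $X\in\mathbb R^d$ have a density $f_X$ that is continuous and positive at $x_0$, and let $\varrho(x,x')=L|x-x'|^\beta$ with $0<\beta\le1$. Put $\delta=n^{-\beta/(2\beta+d)}$, $a=A\delta$ and $W(v)=(A-L|v|^\beta)_+$. Suppose that $m\delta\to\kappa$, where $0<2\kappa<f_X(x_0)E|e|\int W$. Define $C>0$ and $s>0$ by
\[
f_X(x_0)\int E\{W(v)|e|-C\}_+\,dv=2\kappa,\qquad s^2=f_X(x_0)\int E[W(v)e]_C^2\,dv .
\]
Then both $\inf_T\mathcal R_m(T,a)$ and $\mathcal R_m(\tilde g_{2C\delta}(x_0),a)$ converge to $\Phi(-s)$.

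The same holds for $1<\beta\le2$, with $w(x)=(a-L|x-x_0|^\beta)_+$, if $f_X$ is symmetric about $x_0$ in a neighbourhood of $x_0$ and $\mathcal G$ is the class of functions with
\[
|g(x)-g(x_0)-\eta\cdot(x-x_0)|\le L|x-x_0|^\beta\quad\text{for all }x
\]
for some $|\eta|\le M$, where $M$ is fixed.
\end{theorem}

Classes of the last kind go back to Sacks and Ylvisaker (1978). For $\beta=2$, $w$ is the Epanechnikov kernel.

\section{Breakdown Point}

Trimming by the covariate gives no protection in the replacement scheme. Take any retained observation with positive kernel weight, keep its covariate, and send its response to infinity. The estimator of Dhar et al.\ (2019) then diverges, so its breakdown point is $1/n$. The larger value in their Theorem 4.1 comes from moving the covariates of the replaced pairs to infinity as well.

The next result shows how many replacements are compatible with a given accuracy.

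\begin{theorem}\label{BP}
Under (A1)--(A3),
\[
\frac12\Pr\{\mathrm{Bin}(n,\Delta)\le2m\}\ \le\ \gamma_{n,m}(a)\ \le\ \frac{n\Pr\{w(X)>0\}}{(n\Delta-2m)^2},
\]
where the upper bound requires $n\Delta>2m$.
\end{theorem}

\begin{proof}
Use Theorem \ref{NP} with $\lambda=1$ and $m_0=m_1=m$. Samples from $P_0$ and $P_1$ can be coupled so that they differ in $\mathrm{Bin}(n,\Delta)$ positions. If this number is at most $2m$, some sample is within distance $m$ of both, and the two suprema in Theorem \ref{NP} add up to at least one. This gives the lower bound.

For the upper bound, reject $P_0$ when $\sum_i\mathrm{sign}\,V(Z_i)>0$. This sum has mean $-n\Delta$ under $P_0$ and $n\Delta$ under $P_1$, and its variance is at most $n\Pr\{w(X)>0\}$. The adversary changes it by at most $2m$. Chebyshev's inequality completes the proof.
\end{proof}

If $a$ is fixed and $m/n\to\alpha$, the minimax risk therefore tends to $0$ when $\alpha<\Delta(a)/2$, and to the trivial value $1/2$ when $\alpha>\Delta(a)/2$. In this sense $\Delta(a)/2$ is the highest possible breakdown point at accuracy $a$. It tends to $0$ as $a\to0$ and to $1/2$ as $a\to\infty$.

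\section{Finite Sample Form under Normal Errors}

We now solve \eqref{gamma} when the errors are standard normal and $w(X)$ equals a constant $w>0$. This is the case in the location model, where $\varrho=0$ and $w=a$. It is also the case when the sample comes from a window on which $g$ is only known to stay within $a-w$ of $g(x_0)$. Here $U_i(t)$ is a strictly increasing function of $Y_i-t$, so we work on the scale of the residuals. On that scale $R_0=\mathcal N(-w,1)$ and $R_1=\mathcal N(w,1)$, and the reflection is $u^\dagger=(-u_N,\ldots,-u_1)$.

Let $S_0(y)=\Phi(-w-y)$ and $S_1(y)=\Phi(w-y)$ be the two survival functions, and put
\[
r(y)=\exp(2wy)\frac{S_0(y)}{S_1(y)},\qquad G_j(y)=\log\frac{j!\,S_1(y)^{j+k}}{(j+k)!\,S_0(y)^{j}} .
\]
The function $r$ increases strictly from $0$ to $1$ (Fact B). Define thresholds $-\infty=c_0<c_1<c_2<\cdots$ by
\begin{equation}\label{cj}
r(c_j)=\frac{j}{j+k}.
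\end{equation}
For an ordered vector $u$, define the trimming numbers and the censoring points
\begin{gather}
I=\#\{i:u_i<-c_i\},\qquad J=\#\{j:u_{N+1-j}>c_j\},\label{IJ}\\
\tau_-=\min(-c_I,u_{I+1}),\qquad\tau_+=\max(c_J,u_{N-J}).\notag
\end{gather}
Let $\nu$ be the least positive integer such that $c_i+c_{N-1-i}\ge0$ for all $\nu\le i\le N-1-\nu$, and put $b=c_{N-\nu}$. Set $\Lambda=+\infty$ on $A_+=\{u_\nu>b\}$ and $\Lambda=-\infty$ on $A_-=\{u_{N+1-\nu}<-b\}$. On the remaining set $\mathcal M$, set
\begin{equation}\label{Lambda}
\Lambda(u)=2w\sum_{i=I+1}^{N-J}u_i+G_J(\tau_+)-G_I(-\tau_-).
\end{equation}

\begin{theorem}\label{closed}
Let $m\ge1$, $n\ge2m+2$ and $\gamma_{n,m}(a)<1/8$. Then $\Lambda$ is well defined and non-decreasing, $B=\{\Lambda>0\}$ attains the minimum in \eqref{gamma}, and $B^\dagger=\{\Lambda\ge0\}$. Hence the point at which
\[
t\longmapsto\Lambda\big(Y_{(m+1)}-t,\ldots,Y_{(n-m)}-t\big)
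\]
changes sign is an exactly minimax estimator. If this function vanishes on an interval, an end point is chosen by a fair coin.
\end{theorem}

When $I+J<N$, the equation $\Lambda=0$ reads
\[
t=\frac1{N-I-J}\sum_{i=m+I+1}^{n-m-J}Y_{(i)}+\frac{G_J(\tau_+)-G_I(-\tau_-)}{2w(N-I-J)},
\]
where $I$, $J$ and $\tau_\pm$ are computed from the residuals at $t$. The right side is a trimmed mean with an end correction. It trims $m+I$ observations on the left and $m+J$ on the right.

The condition $\gamma_{n,m}(a)<1/8$ covers every confidence level $1-2\gamma_{n,m}(a)$ above $75\%$. As an example, let $n=2m+2$. Then $\{u_1+u_2>0\}$ lies between $\{\Lambda>0\}$ and $\{\Lambda\ge0\}$, so the ordinary sample median is exactly minimax.

\section{Concluding Remarks}

\noindent{\bf The choice of trimming proportion, kernel and bandwidth:}
Once $m$ and $a$ are given, no tuning constant remains. The kernel and its bandwidth are fixed by \eqref{score}, and the trimming by \eqref{gamma}. In the setting of Section 5, the trimming rule is \eqref{cj}--\eqref{IJ}.

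\medskip
\noindent{\bf Limitations:}
The design and error distributions are taken as known. For a non-constant kernel, the set $B$ is characterized by \eqref{gamma}, but we have no closed form for it. The explicit substitute is then $\tilde g_c$. The exact theory does not cover smoothness beyond the Lipschitz condition, for which Theorem \ref{asy} gives only an asymptotic result.

\medskip
\noindent{\bf Main contribution:}
For these classes, no procedure improves on trimming in the minimax sense, at any sample size. The ordering must be by the scores $V_i(t)$, which involve both the covariate and the residual.

\section{Appendix: Proofs}

Suprema of Borel functions over Hamming balls are universally measurable, and all measures are completed accordingly. We start with three facts.

\medskip
\noindent{\bf Fact A:} {\it The function $D(B)=Q_1(B)-\lambda Q_0(B)$ attains its supremum $D^*$ over upper sets.}

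\noindent{\bf Proof of Fact A:} Unions and intersections of upper sets are upper sets, so $D(B\cap B')\ge D(B)+D(B')-D^*$. If $D(B_j)\ge D^*-2^{-j}$, it follows that $D(\bigcap_{j\ge i}B_j)\ge D^*-2^{1-i}$. The union of these increasing sets attains $D^*$. \hfill$\Box$

\medskip
\noindent{\bf Fact B:} {\it Let $\zeta$ be the standard normal hazard rate, and let $\zeta_0(y)=\zeta(y+w)$ and $\zeta_1(y)=\zeta(y-w)$ be the hazard rates of $S_0$ and $S_1$. Then $r=\zeta_1/\zeta_0$, and $r$ increases strictly from $0$ to $1$. In particular, $(j+k)\zeta_1(y)\ge j\zeta_0(y)$ if and only if $y\ge c_j$.}

\noindent{\bf Proof of Fact B:} The identity is immediate. The function $(\log\zeta)'(y)=\zeta(y)-y$ is the normal mean residual life, which is strictly decreasing, so $r$ is strictly increasing. The limits follow from $S_j(-\infty)=1$ and from $\zeta(y)\sim y$ as $y\to\infty$. \hfill$\Box$

\medskip
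\noindent{\bf Fact C:} {\it If $i$ is an integer with $1\le i<n$, and $\pi>i/n$, then $\Pr\{\mathrm{Bin}(n,\pi)\ge i+1\}\ge1/4$.}

\noindent{\bf Proof of Fact C:} Greenberg and Mohri (2014) proved that $\Pr\{\mathrm{Bin}(n,\pi)\ge n\pi\}>1/4$ whenever $\pi>1/n$. Here $n\pi>i$. \hfill$\Box$

\subsection{Proofs of Theorems \ref{NP} and \ref{main}}

For a set $F$ of samples, let $F^{+k}$ be the set of samples within Hamming distance $k$ of $F$. The following lemma uses the compression method of discrete isoperimetry (see, e.g., Bollob\'as and Leader, 1991), with the classical Neyman--Pearson lemma applied on each fibre.

\begin{lemma}\label{compress}
For every Borel set $F$, we have $P_1^n(F)-\lambda P_0^n(F^{+k})\le D^*$.
\end{lemma}

\begin{proof}
The variable $U$ is uniform under $(P_0+P_1)/2$. Hence $R_0$ and $R_1$ have continuous, strictly increasing distribution functions on $[0,1]$. The event $\{U>t\}$ is a randomized likelihood ratio test. By the Neyman--Pearson lemma, for every Borel set $K$,
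\begin{equation}\label{np1}
R_1((t,1])=P_1(K)\quad\Longrightarrow\quad R_0((t,1])\le P_0(K).
\end{equation}

\emph{Step 1: compression.} We replace the $n$ factors of the sample space, one at a time, by $[0,1]$ with the laws $R_0$ and $R_1$. Write $y$ for the coordinates other than the current one, and $F_y$ for the fibre of the current set. Define the Borel set
\[
\tilde F=\{(y,u):R_1([u,1])<P_1(F_y)\}.
\]
Its fibre $\tilde F_y$ is an interval $(t,1]$ of $R_1$-measure $P_1(F_y)$. So $F$ and $\tilde F$ have the same probability under hypothesis 1.

Now compare the fibres of $F^{+k}$ and $\tilde F^{+k}$ at $y$. Suppose first that $\tilde F_{y'}\ne\emptyset$ for some $y'$ with $d_H(y,y')\le k-1$. Then $F_{y'}\ne\emptyset$, and $(F^{+k})_y$ is the whole space. Otherwise $(\tilde F^{+k})_y$ is the union of the nested intervals $\tilde F_{y'}$ over $d_H(y,y')\le k$, and \eqref{np1} gives
\[
R_0\big((\tilde F^{+k})_y\big)=\sup_{y'}R_0(\tilde F_{y'})\le\sup_{y'}P_0(F_{y'})\le P_0\big((F^{+k})_y\big).
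\]
In both cases the measure of the fibre does not increase. So the probability of the enlarged set under hypothesis 0 does not increase.

The set $\tilde F$ is increasing in the current coordinate. If $F$ is increasing in an earlier coordinate, so is $y\mapsto P_1(F_y)$, and hence so is $\tilde F$. After $n$ steps we obtain an increasing set $F'\subset[0,1]^n$ with
\[
R_1^n(F')-\lambda R_0^n(F'^{+k})\ge P_1^n(F)-\lambda P_0^n(F^{+k}).
\]

\emph{Step 2: symmetrization.} Let $f$ be the average of the indicator of $F'$ over all permutations of the coordinates. The supremum of $f$ over a Hamming ball of radius $k$ is at most the corresponding average of the indicator of $F'^{+k}$, evaluated at the centre. With $F_t=\{f>t\}$, this gives
\[
\int_0^1\{R_1^n(F_t)-\lambda R_0^n(F_t^{+k})\}\,dt\ge R_1^n(F')-\lambda R_0^n(F'^{+k}).
\]

\emph{Step 3: censoring.} Each $F_t$ is increasing and permutation invariant. Let $B$ be the upper set of ordered vectors $u\in[0,1]^N$ with $(u,1,\ldots,1)\in F_t$. If a sample is in $F_t$, its $N$ smallest values form a vector in $B$, so $R_1^n(F_t)\le Q_1(B)$. If its $N$ largest values form a vector in $B$, replacing the other $k$ values by $1$ puts it in $F_t$, so $R_0^n(F_t^{+k})\ge Q_0(B)$. The integrand in Step 2 is therefore at most $D^*$.
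\end{proof}

\noindent{\bf Proof of Theorem \ref{NP}:}
The right side equals $1-D^*$. Given $\phi$, let $f(z)$ be the infimum of $\phi$ over the ball of radius $m_1$ about $z$. If $d_H(z,z')\le k$, some sample is within $m_0$ of $z$ and within $m_1$ of $z'$. So the supremum of $\phi$ over the ball of radius $m_0$ about $z$ is at least $f(z')$. The quantity to be minimized is thus at least
\[
\int_0^1\big[\lambda P_0^n(\{f>t\}^{+k})+1-P_1^n(f>t)\big]\,dt .
\]
Each set $\{f>t\}$ has a Borel subset of the same $P_1^n$-measure. By Lemma \ref{compress}, the integral is at least $1-D^*$.

Conversely, fix $\xi_1,\ldots,\xi_n$, and let primes denote the values after replacement. With at most $m_0$ replacements, $U'_{(m_1+i)}\le U_{(k+i)}$ for $1\le i\le N$. As $B$ is an upper set, the stated test can then reject only if $(U_{(k+1)},\ldots,U_{(n)})\in B$. This has probability $Q_0(B)$ under $P_0$. With at most $m_1$ replacements, $U'_{(m_1+i)}\ge U_{(i)}$. The test can then accept only if $(U_{(1)},\ldots,U_{(N)})\notin B$, which has probability $Q_1(B^c)$ under $P_1$. \hfill$\Box$

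\bigskip
\noindent{\bf Proof of Theorem \ref{main}:}
We pass between tests and estimators as in Huber (1968).

\emph{Lower bound.} For $a'>a$, the functions $g_\pm=\pm\{a'-\varrho(\cdot,x_0)\}_+$ belong to $\mathcal G$ and equal $\pm a'$ at $x_0$. Given $T$, put $\phi(z)=\Pr\{T(z)>0\}$. Under $g_-$, a positive value of $T$ overshoots by more than $a$. Under $g_+$, a non-positive value undershoots by more than $a$. As $a'\downarrow a$, the laws of $Z$ converge in total variation to $P_0^n$ and $P_1^n$. Therefore
\begin{equation}\label{red}
2\mathcal R_m(T,a)\ge E_0\sup_{d_H(z,Z)\le m}\phi(z)+E_1\sup_{d_H(z,Z)\le m}\{1-\phi(z)\},
\end{equation}
which is at least $2\gamma_{n,m}(a)$ by Theorem \ref{NP}.

\emph{Upper bound.} By log-concavity, $V(x,y)$ is non-decreasing in $y$. It vanishes when $w(x)=0$. Let $g\in\mathcal G$ and $\theta=g(x_0)$. Where $w(x)>0$, we have $g(x)-\theta-a\le-w(x)$ and $g(x)-\theta+a\ge w(x)$. So the uncorrupted observations satisfy
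\begin{equation}\label{order}
V_i(\theta+a)\le V(X_i,e_i-w(X_i)),\qquad V_i(\theta-a)\ge V(X_i,e_i+w(X_i)).
\end{equation}
The two right sides have the laws of $V$ under $P_0$ and $P_1$, and the map \eqref{U} preserves these inequalities.

The vector in \eqref{est} is non-increasing in $t$. If the estimator exceeds $\theta+a$, that vector, computed from the corrupted sample, lies in $B^*$ at $t=\theta+a$. By \eqref{order} and the last paragraph of the preceding proof, this can happen only on an event of probability $Q_0(B^*)$, given the coin. Likewise the estimator can fall below $\theta-a$ only on an event of probability $1-Q_1(B^*)$. Since $Q_0(B^\dagger)=Q_1(B^c)$ and $1-Q_1(B^\dagger)=Q_0(B)$, both bounds average to $\gamma_{n,m}(a)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{closed}}

The hypotheses of the theorem are in force throughout, so $N\ge2$. The sequence $u_i+c_i$ is strictly increasing in $i$, and $u_{N+1-j}-c_j$ is strictly decreasing in $j$. Hence the coordinates counted by $I$ are the first $I$, and those counted by $J$ are the last $J$. The reflection reverses the order, exchanges $Q_0$ with $Q_1$, $I$ with $J$ and $A_+$ with $A_-$, and changes the sign of $\Lambda$.

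\begin{lemma}\label{geom}
We have $\nu\le N/2$ and $0\le b<-c_{\nu-1}$, so that $A_+$ and $A_-$ are disjoint. On $\mathcal M$,
\[
\nu-1\le I,J\le N-\nu,\qquad I+J\le N,\qquad -b\le\tau_-\le\tau_+\le b .
\]
If $I+J=N$, then $\tau_-=-c_I$ and $\tau_+=c_J$.
\end{lemma}

\begin{proof}
Let $j=\lfloor N/2\rfloor$ and suppose that $c_j<0$. Then $(1-\Delta)/(1+\Delta)=r(0)>j/(j+k)$, so
\[
1-\Delta>\frac{2j}{2j+k}\ge\frac{N-1}{n-1}.
\]
Theorem \ref{BP} and Fact C give $\gamma_{n,m}(a)\ge\frac12\Pr\{\mathrm{Bin}(n,1-\Delta)\ge N\}\ge1/8$, a contradiction. Hence $c_{\lfloor N/2\rfloor}\ge0$, which yields $\nu\le\lfloor N/2\rfloor$ and $b\ge0$. The minimality of $\nu$, or $c_0=-\infty$ if $\nu=1$, gives $c_{\nu-1}+b<0$. We also have
\begin{equation}\label{lens}
c_i+c_{N-i}\ge0\qquad(\nu\le i\le N-\nu).
\end{equation}
If $\nu<N/2$, this follows from the definition of $\nu$, the monotonicity of the thresholds and the symmetry $i\leftrightarrow N-i$. If $\nu=N/2$, it says that $b\ge0$.

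Let $u\in\mathcal M$. Since $u_\nu\le b$, and $b$ is less than both $-c_{\nu-1}$ and $c_{N+1-\nu}$, we get $I\ge\nu-1$ and $J\le N-\nu$. Reflection gives the other two bounds. Suppose that $I+J\ge N$. Then $\nu\le I\le N-\nu$, and \eqref{lens} gives $u_I<-c_I\le c_{N-I}$. So $u_I$ is not counted by $J$, and $I+J=N$. Moreover $u_I<-c_I\le c_J<u_{I+1}$, which identifies $\tau_\pm$ and shows that $\tau_-\le\tau_+$. If $I+J<N$, then $\tau_-\le u_{I+1}\le u_{N-J}\le\tau_+$.

Finally, $c_J\le b$. Also $u_{N-J}\le b$, because either $N-J=\nu$ or $u_{N-J}\le c_{J+1}\le b$. Thus $\tau_+\le b$, and $\tau_-\ge-b$ by reflection.
\end{proof}

\begin{lemma}\label{mono}
The function $\Lambda$ is non-decreasing.
\end{lemma}

\begin{proof}
The set $A_+$ and the complement of $A_-$ are upper sets. So it suffices to compare two points $u\le u'$ of $\mathcal M$. The segment between them lies in $\mathcal M$. Along it, $J$ is non-decreasing and left-continuous, $I$ is non-increasing and right-continuous, and each changes by unit steps. We use the identity
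\begin{equation}\label{step}
2wy+G_j(y)=G_{j+1}(y)+\log\Big\{\frac{j+1+k}{j+1}\,r(y)\Big\}.
\end{equation}
When $J$ increases to $J+1$, the coordinate $u_{N-J}$ equals $c_{J+1}$. The terms $2wc_{J+1}+G_J(c_{J+1})$ in \eqref{Lambda} are then replaced by $G_{J+1}(c_{J+1})$, which is the same number by \eqref{cj} and \eqref{step}. Changes in $I$ are treated by reflection. So $\Lambda$ is continuous along the segment.

Now fix $I$ and $J$. The term $G_J(\tau_+)$ varies only when $I+J<N$ and $y=u_{N-J}$ lies in $(c_J,c_{J+1}]$. There $G_{J+1}'=(J+1)\zeta_0-(J+1+k)\zeta_1\ge0$, and $r$ is increasing. So $2wy+G_J(y)$ is increasing by \eqref{step}. In the same way, the term $2wu_{I+1}$ compensates for any decrease of $-G_I(-\tau_-)$.

It remains to check that one coordinate is never needed for both purposes. That would require $I+J=N-1$ and $c_J<u_{I+1}<-c_I$. By the definition of $\nu$ and Lemma \ref{geom}, either $I=\nu-1$ or $J=\nu-1$. In the first case $u_\nu>c_{N-\nu}=b$, which is impossible on $\mathcal M$. The second case is its reflection.
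\end{proof}

On $\mathcal M$, define the trimmed sample $\sigma=(I,J,u_{I+1},\ldots,u_{N-J})$. By Lemma \ref{geom}, $\tau_\pm$ and $\Lambda$ are functions of $\sigma$. The next lemma shows that $\Lambda$ is its log likelihood ratio, and that a monotone test can gain nothing from the trimmed coordinates.

\begin{lemma}\label{dom}
On $\mathcal M$, the density of $\sigma$ under $Q_1$ is $\exp(\Lambda)$ times its density under $Q_0$. For every upper set $B'$ and almost every $\sigma$,
\begin{equation}\label{chain}
Q_1(B'\mid A_-)\le Q_1(B'\mid\sigma)\le Q_0(B'\mid\sigma)\le Q_0(B'\mid A_+).
\end{equation}
\end{lemma}

\begin{proof}
Up to ties, the vectors of $\mathcal M$ with a given $\sigma$ are obtained by placing the first $I$ coordinates anywhere below $\tau_-$, in order, and the last $J$ anywhere above $\tau_+$. These constraints are clearly necessary. Conversely, such a vector is ordered and has the same $I$ and $J$; when $I+J=N$ this uses $-c_I\le c_J$. Its coordinate $u_\nu$ is either fixed by $\sigma$ or below $\tau_-\le b$, and similarly for $u_{N+1-\nu}$. So it lies in $\mathcal M$.

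Let $p_j$ be the density of $R_j$, and let $F_j=1-S_j$. The densities of $Q_0$ and $Q_1$ are
\[
\frac{n!}{k!}F_0(u_1)^k\prod_ip_0(u_i)\qquad\text{and}\qquad\frac{n!}{k!}S_1(u_N)^k\prod_ip_1(u_i).
\]
Integrating out the trimmed coordinates gives, respectively,
\[
n!\,\frac{F_0(\tau_-)^{I+k}}{(I+k)!}\,\frac{S_0(\tau_+)^J}{J!}\prod_{i=I+1}^{N-J}p_0(u_i),
\qquad
n!\,\frac{F_1(\tau_-)^{I}}{I!}\,\frac{S_1(\tau_+)^{J+k}}{(J+k)!}\prod_{i=I+1}^{N-J}p_1(u_i).
\]
The second expression is $\exp(\Lambda)$ times the first.

\emph{The middle inequality.} Given $\sigma$, the two trimmed groups are independent under either law. Generate the upper group in increasing order, starting from $\tau_+$. Suppose that the current position is $v\ge\tau_+$ and that $j\le J$ points remain. The next point exceeds $y\ge v$ with probability
\[
\exp\Big(-j\int_v^y\zeta_0\Big)\ \text{ under }Q_0,\qquad\exp\Big(-(j+k)\int_v^y\zeta_1\Big)\ \text{ under }Q_1 .
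\]
Since $v\ge c_J\ge c_j$, the second probability is at most the first by Fact B. Both increase with $v$. Successive quantile couplings therefore put the upper group under $Q_1$ coordinatewise below the upper group under $Q_0$. By reflection, the same is true of the lower group.

\emph{The outer inequalities.} Fix $\sigma$, and with it the integer $J$. Under each of $Q_0(\cdot\mid\sigma)$ and $Q_0(\cdot\mid A_+)$, condition further on $u_\nu,\ldots,u_{N-J}$. These coordinates are at most $b$ under the first law, and exceed $b$ under the second. Under both laws, the two remaining groups are then independent and have the following form. The last $J$ coordinates are $J$ ordered draws from $R_0$, conditioned to lie above some point. The first $\nu-1$ are the largest $\nu-1$ of $\nu-1+k$ draws from $R_0$, conditioned to lie below some point.

These two points are $\tau_+$ and $\min(\tau_-,u_\nu)$ under the first law, and both are at most $b$. They are $u_{N-J}$ and $u_\nu$ under the second law, and both exceed $b$. A law conditioned to lie above a point, or below it, increases stochastically with that point. This proves the last inequality in \eqref{chain}, and the first is its reflection.
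\end{proof}

\begin{lemma}\label{mass}
We have $Q_1(A_+)\le3/4$.
\end{lemma}

\begin{proof}
Put $i=\nu-1$ and $\ell=\exp(2wb)\ge1$, and evaluate $p_j$, $F_j$ and $S_j$ at $b$. Then $Q_1(A_+)=\Pr\{\mathrm{Bin}(n,F_1)\le i\}$. Equation \eqref{cj} for $b=c_{N-1-i}$ reads
\begin{equation}\label{beq}
S_1-\ell S_0=\frac{kS_1}{n-1-i}.
\end{equation}

Let $i\ge1$. Since $-b>c_i$, we have $F_1/(\ell F_0)=r(-b)>i/(i+k)$. Hence
\[
kF_1>i(\ell F_0-F_1)=i(\ell-1+S_1-\ell S_0)\ge\frac{ikS_1}{n-1-i}.
\]
This gives $F_1>i/(n-1)$, and Fact C applies.

Let $i=0$. Since $\zeta$ is increasing and $b\ge0$, \eqref{beq} gives
\[
F_1=\frac{p_1}{\zeta(w-b)}\ge\frac{p_1}{\zeta(w+b)}=\ell S_0=\frac{N-1}{n-1}\,S_1\ge\frac{S_1}{n-1}.
\]
So $F_1\ge1/n$, and $Q_1(A_+)\le(1-1/n)^n<3/4$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{closed}:}
By Lemma \ref{mono}, $B=\{\Lambda>0\}$ is an upper set. By reflection, $B^\dagger=\{\Lambda\ge0\}$. Put $q=Q_1(A_+)$ and $q'=Q_0(A_+)=Q_1(A_-)$. Since $Q_0(\mathcal M)=Q_1(\mathcal M)>0$, we may define
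\[
K=\int_{\mathcal M}\{\exp(\Lambda)-1\}_+\,dQ_0=\int_{\mathcal M}\{1-\exp(\Lambda)\}_+\,dQ_0 .
\]
Then $Q_1(B)-Q_0(B)=q-q'+K$.

Let $B'$ be any upper set, and let $\pi_-\le\pi_+$ be the two extreme terms of \eqref{chain}. By Lemma \ref{dom},
\begin{align*}
Q_1(B')-Q_0(B')&\le q-\pi_+q'+\pi_-q'+\int_{\mathcal M}\{\exp(\Lambda)-1\}\,Q_0(B'\mid\sigma)\,dQ_0\\
&\le q+(\pi_+-\pi_-)(K-q')\\
&\le\max\{q,\ Q_1(B)-Q_0(B)\}.
\end{align*}
The supremum of the left side is $1-2\gamma_{n,m}(a)>3/4$, whereas $q\le3/4$ by Lemma \ref{mass}. So $B$ attains the supremum. The statement about the estimator now follows from Theorem \ref{main}. \hfill$\Box$

\subsection{Proofs of Theorems \ref{TV} and \ref{asy}}

\noindent{\bf Proof of Theorem \ref{TV}:}
As $c$ grows from $0$, the left side of \eqref{ceq} decreases continuously from $\Delta$, and the right side increases from $2\varepsilon$ to infinity. So there is a unique root. We use the least favourable pair of Huber (1965, 1968),
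\[
d\tilde P_0=\frac{d(P_0+P_1)}{1+\exp([V]_c)},\qquad d\tilde P_1=\exp([V]_c)\,d\tilde P_0 .
\]
Their masses add up to two and are equal by symmetry, so both are probability measures. The law $\tilde P_0$ agrees with $P_0$ on $\{|V|\le c\}$. By \eqref{ceq}, it arises from $P_0$ by moving mass $\varepsilon$ from $\{V<-c\}$ to $\{V>c\}$. Put
\[
\Psi=\frac12\sum_i[V(Z_i)]_c,\qquad\tilde\gamma=\tilde P_0^n(\Psi>0)+\tfrac12\tilde P_0^n(\Psi=0).
\]
By the Neyman--Pearson lemma and symmetry, $2\tilde\gamma$ is the least sum of errors for testing $\tilde P_0^n$ against $\tilde P_1^n$.

Let $g\in\mathcal G$ and $\theta=g(x_0)$. For $-c\le v<c$, \eqref{order} shows that every admissible law satisfies
\[
\Pr\{[V_i(\theta+a)]_c>v\}\le P_0(V>v)+\varepsilon=\tilde P_0([V]_c>v).
\]
By independence, $\frac12\sum_i[V_i(\theta+a)]_c$ is stochastically smaller than $\Psi$ under $\tilde P_0^n$. Hence $\tilde g_c(x_0)$ exceeds $\theta+a$ with probability at most $\tilde\gamma$. The other side is symmetric.

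For the lower bound, take $g_\pm$ as in the proof of Theorem \ref{main}, and let $P_\pm$ be the corresponding laws of one observation. Let $\chi$ be the total variation distance from $P_-$ to $P_0$. The mixture $(\varepsilon\tilde P_0+\chi P_-)/(\varepsilon+\chi)$ is within $\varepsilon$ of $P_-$, and it tends to $\tilde P_0$ as $a'\downarrow a$. The same holds for $P_+$ and $\tilde P_1$. Considering the test $\{T>0\}$, we see that every estimator $T$ has risk at least $\tilde\gamma$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{asy}:}
Put $h=n^{-1/(2\beta+d)}$, so that $w(x_0+hv)=\delta W(v)$ and $nh^d=\delta^{-2}$. Take $\eta=0$ when $\beta\le1$.

\emph{Upper bound.} Let $c=2C\delta$ and $\theta=g(x_0)$. As in \eqref{order}, the uncorrupted sum $\frac12\sum_i[V_i(\theta+a)]_c$ is at most
\[
\Psi_\eta=\delta\sum_i\big[W(v_i)\{e_i+h\eta\cdot v_i-\delta W(v_i)\}\big]_C,\qquad v_i=(X_i-x_0)/h .
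\]
The function $\psi_v(y)=E[W(v)(e+y)]_C$ is odd, with derivative $W(v)\Pr\{W(v)|e+y|<C\}$. We have
\[
E\Psi_\eta=\frac1{2\delta}\int\big\{\psi_v(h\eta\cdot v-\delta W(v))-\psi_v(h\eta\cdot v+\delta W(v))\big\}f_X(x_0+hv)\,dv .
\]
For $\eta=0$ this uses only oddness. For $\eta\ne0$ and large $n$, we also pair $v$ with $-v$ and use the symmetry of $f_X$. Hence, uniformly in $|\eta|\le M$,
\[
E\Psi_\eta\to-f_X(x_0)\int W^2\Pr(W|e|<C)=-f_X(x_0)\int E\big(We\,[We]_C\big)=-s^2-2\kappa C .
\]
The first equality is Gaussian integration by parts, and the second uses $y[y]_C=[y]_C^2+C(|y|-C)_+$.

The variance of $\Psi_\eta$ tends to $s^2$, and its summands are bounded by $C\delta$. So it is asymptotically normal, uniformly in $\eta$. The replacements add at most $2C\delta m\to2\kappa C$ to the sum. The probability of overshooting is therefore at most $\Pr(\Psi_\eta\ge-2C\delta m)\to\Phi(-s)$. The other side is symmetric.

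\emph{Lower bound.} Inequality \eqref{red} holds for all the classes in the theorem, because each contains $\pm(a'-L|x-x_0|^\beta)_+$. Fix $0<\kappa'<\kappa$, with corresponding constants $C'$ and $s'$, and put $\varepsilon=\kappa'/(n\delta)$. Multiply \eqref{ceq} by $n\delta$ and set $c=2y\delta$, with $y\ge0$ fixed. The two sides tend to $f_X(x_0)\int E(W|e|-y)_+$ and $2\kappa'$. By monotonicity, the root exists for large $n$ and satisfies $c/(2\delta)\to C'$.

Define $\tilde P_j$, $\Psi$ and $\tilde\gamma$ with this $c$, as in the preceding proof. Passing from $P_0$ to $\tilde P_0$ moves mass $\varepsilon$ of $[V]_c$ from $-c$ to $c$. This raises the mean of $\Psi$ by $n\varepsilon c\to2\kappa'C'$, and leaves the second moments of the summands unchanged. By the calculation above, $\Psi$ is asymptotically $\mathcal N(-s'^2,s'^2)$ under $\tilde P_0^n$. Hence $\tilde\gamma\to\Phi(-s')$.

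A sample from $\tilde P_j$ can be coupled with one from $P_j$ so that they differ in $\mathrm{Bin}(n,\varepsilon)$ positions. This number is at most $m$ with probability tending to one, since $m\to\infty$ and $n\varepsilon/m\to\kappa'/\kappa<1$. So the right side of \eqref{red} is at least $2\tilde\gamma-o(1)$, uniformly in $T$. Letting $\kappa'\uparrow\kappa$ completes the proof. \hfill$\Box$

\end{document}
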